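\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Lf}{\mathcal{L}_{\mathsf{fair}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lb}{\overline{\ell}}
\newcommand{\lt}{\tilde{\ell}}
\newcommand{\bt}{\tilde{\beta}}

\title{A Short Convergence Proof For Fair Retraining\\ In Performative Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

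\begin{document}
\maketitle

\begin{abstract}
When a deployed model changes the population it serves, a fairness mechanism must be compatible with the convergence of retraining. Jin, Xie, Liu and Zhang state a convergence theorem for three mechanisms and three deployment schemas, with a separate argument for each schema. We replace these arguments by one: deployment maps a ball around the stable population into a smaller ball, so the number of deployments between retrainings does not matter. For the sample-level penalty, this proves their whole theorem, weakens one of its conditions, and extends it to arbitrary schedules. For the other two mechanisms, we show by counterexample that the theorem is false as stated. The same proof covers the group-level penalty, with the original constant, once the metric accounts for groups. It also gives a corrected guarantee for re-weighting.
\end{abstract}

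\section{Introduction}\label{sec:intro}

Predictions about people often change their behavior: applicants adapt to a screening rule, and users leave a service that works poorly for them. \citet{perdomo} formalized this feedback as \textbf{performative prediction}, and gave conditions under which \emph{repeated risk minimization} (RRM) reaches a \textbf{performative stable} (PS) solution, a model that is optimal for the data it induces. \citet{brown} extended the theory to \textbf{state-dependent performative prediction} (SDPP), in which deploying a model $\theta$ on a population $\D$ produces a new population $\T(\theta;\D)$.

A stable solution can treat groups very unequally. \citet{jin} therefore proposed \emph{Fair-RRM}, which retrains with a sample-level penalty, a group-level penalty, or loss-dependent group weights. Their main theorem (Theorem 5.2, with the existence statement in Proposition 5.1) asserts that Fair-RRM converges to a unique \emph{Fair-PS} solution. Each model may be deployed once, $k$ times, or until the population has nearly settled. Their proof follows \citet{brown} and is the simplest we know. The first case uses a contraction on model--population pairs. The second adds a sensitivity estimate for the $k$-fold transition. The third uses a Lipschitz bound for limiting populations, a mixing estimate, and a perturbed recursion with two cases.

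In this paper, we obtain all three cases from one inequality. Suppose the retrained model is a $\kappa$-Lipschitz function of the population, $\T$ is $\epsilon$-Lipschitz in each argument, and $\alpha=\epsilon(1+\kappa)<1$. If the population is within $u$ of the stable population, the retrained model is within $\kappa u$ of the stable model. Deploying it sends \emph{every} population within distance $u$ to one within distance
\[
\epsilon\kappa u+\epsilon u=\alpha u\le u .
\]
The same bound therefore holds after any positive number of deployments, and none of the auxiliary estimates above is needed. What remains is to compute $\kappa$. We do this once for both penalties, by regarding a sample as a group with one member.

It is not possible to prove the whole statement of \citet{jin}, because it fails for the two mechanisms that use group labels. We give counterexamples and prove corrected versions. For the sample-level penalty no correction is needed.

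Section~\ref{sec:prelim} sets out the model and assumptions. Section~\ref{sec:fair} describes the mechanisms, the counterexamples, and the common form of the penalties. Section~\ref{sec:theory} states the results. Related works are discussed in App.~\ref{app:related}, and App.~\ref{app:proofs} contains the proofs. The proof of the main theorem is all in App.~\ref{app:exist} and~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

Let $\Theta\subset\mathbb{R}^n$ be nonempty, compact and convex, and let $\Z\subset\mathbb{R}^m$ be closed. Write $\triangle(\Z)$ for the distributions on $\Z$ with finite first moment. The Wasserstein distance $\W(\mu,\mu')$ is the infimum of $\E\|Z-Z'\|$ over couplings of $Z\sim\mu$ and $Z'\sim\mu'$. The space $(\triangle(\Z),\W)$ is complete \citep[Theorem 6.18]{villani}. Averaging over a coupling shows that, for scalar or vector $h$,
\begin{equation}\label{eq:couple}
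\|\E_\mu h-\E_{\mu'}h\|\le C\,\W(\mu,\mu')\qquad\text{if $h$ is $C$-Lipschitz.}
\end{equation}
For a loss $\ell$, put $\Ls(\theta;\mu)=\E_{Z\sim\mu}\,\ell(\theta;Z)$. All gradients are taken in $\theta$. A population with finitely many groups $s\in\mathcal S$ is written $\D=\sum_s p_s\D_s$, where group $s$ has fraction $p_s$ and distribution $\D_s$.

\paragraph{Deployment schemas.}
Let $\T^k(\theta;\cdot)$ be the $k$-fold iterate of $\T(\theta;\cdot)$. In round $t\ge1$, the learner trains $\theta^{(t)}$ on $\D^{(t-1)}$ and deploys it $k_t\ge1$ times:
\[
\D^{(t)}=\T^{k_t}(\theta^{(t)};\D^{(t-1)}).
\]
We call $(k_t)$ a \emph{schedule}. The \textbf{conventional} schema has $k_t=1$, and the \textbf{$k$-delayed} schema has $k_t=k$. For a target radius $\delta$, the \textbf{delayed} schema has
\[
k_t=\max\{1,\lceil r\rceil+1\},\qquad r=\frac{\log\big(d(\D^{(0)},\D^{(1)})/\delta\big)}{\log(1/\epsilon)},
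\]
with $d$ and $\epsilon$ as in Assumption~\ref{as:sens} below. In this formula $\D^{(1)}$ may be read as the population after the first deployment or after the first round; our proof covers both.

\paragraph{Technical conditions.}
The following two assumptions hold throughout.

\begin{assumption}[Loss function]\label{as:loss}
The loss is differentiable and $\gamma$-strongly convex in $\theta$, with $\gamma>0$. It satisfies $0\le\ell\le\lb$ and $\|\nabla\ell\|\le\lt$. As functions of $z$, $\ell$ is $\lt$-Lipschitz and $\nabla\ell$ is $\beta$-Lipschitz.
\end{assumption}

\begin{assumption}[Joint sensitivity]\label{as:sens}
The populations form a nonempty complete metric space $(\X,d)$. For some $\epsilon>0$, the map $\T:\Theta\times\X\to\X$ satisfies
\[
d\big(\T(\theta;\D),\T(\theta';\D')\big)\le\epsilon\|\theta-\theta'\|+\epsilon\,d(\D,\D').
\]
\end{assumption}

With $(\X,d)=(\triangle(\Z),\W)$ these are assumptions of \citet{jin}, who define $\lt$ as a bound on both partial gradients and use it as a Lipschitz constant. They also assume smoothness in $\theta$ and $\epsilon(1+2\beta/\gamma)<1$. We need neither.

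\section{Finding Fair-PS solutions}\label{sec:fair}

\subsection{Fairness mechanisms and Fair-PS solutions}

Fix a strength $\rho\ge0$. Fair-RRM chooses $\theta^{(t+1)}$ by one of three mechanisms.
\begin{enumerate}[leftmargin=*]
\item \textbf{Sample-level penalty:} minimize $\Lf(\theta;\D^{(t)})$, where
\[
\Lf(\theta;\D)=\Ls(\theta;\D)+\rho\,\E_{Z\sim\D}\big[\ell(\theta;Z)^2\big].
\]
\item \textbf{Group-level penalty:} minimize $\Lf(\theta;\D^{(t)})$, where
\[
\Lf(\theta;\D)=\Ls(\theta;\D)+\rho\sum_s p_s\,\Ls(\theta;\D_s)^2 .
\]
\item \textbf{Re-weighting:} minimize $\Ls(\theta;\D^{(0)})$ when $t=0$, and afterwards minimize
\begin{equation}\label{eq:rw}
H_t(\theta)=\sum_s p_s^{(t)}\big(1+\rho\,\Ls(\theta^{(t)};\D_s^{(t-1)})\big)\,\Ls(\theta;\D_s^{(t)}).
\end{equation}
We omit the normalization of the weights, which does not affect the minimizer.
\end{enumerate}

\begin{definition}[Fair-PS solution]
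A pair $(\theta^*,\D^*)$ is a \emph{Fair-PS solution} if $\T(\theta^*;\D^*)=\D^*$ and $\theta^*$ minimizes the fair objective on $\D^*$. For re-weighting, the weights are also evaluated at $(\theta^*,\D^*)$.
\end{definition}

For the two penalties, define
\[
\bt=(1+2\rho\lb)\beta+2\rho\lt^2,\qquad \kappa=\bt/\gamma,\qquad \alpha=\epsilon(1+\kappa).
\]
For re-weighting, \citet{jin} take $\bt=(1+\rho\lb)\beta$ instead. With $d=\W$, they assert that there is a unique Fair-PS solution if $\alpha<1$, and that Fair-RRM
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item converges linearly under the conventional schema if $\alpha<1$;
\item converges linearly under every $k$-delayed schema if $\alpha<1-\epsilon$;
\item comes within $\delta$ in $\mathcal O(\log^2(1/\delta))$ deployments under the delayed schema if $\alpha<1$.
\end{enumerate}

\subsection{Two mechanisms can fail to converge}

Both examples estimate the mean of $y\in[-1,1]$, with $\Theta=[-1,1]$ and $\ell=(\theta-y)^2$. Assumption~\ref{as:loss} holds with $\gamma=\beta=2$ and $\lb=\lt=4$. The transition ignores the current population, so all schedules give the same iterates.

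\begin{example}[Group-level penalty]\label{ex:group}
Fix any $\rho>0$. Let $\Z=[-1,1]\times\{0,\sigma\}$, where the first coordinate is $y$ and the second encodes the group. Under the population $P$, let $y$ be uniform on $\{-1,0,1\}$, with $y=1$ in one group and $y\in\{-1,0\}$ in the other. Then
\[
\Lf(\theta;P)=\theta^2+\tfrac23+\rho\Big[\tfrac13(\theta-1)^4+\tfrac23\big(\theta^2+\theta+\tfrac12\big)^2\Big].
\]
This function is strictly convex and has derivative $-2\rho/3$ at $0$. Its minimizer is thus some $c>0$ that does not depend on $\sigma$. Let $Q$ be the image of $P$ under $y\mapsto-y$, so that the minimizer on $Q$ is $-c$. Since $P$ and $Q$ have the same $y$-marginal, $\W(P,Q)\le\sigma$. Define
\[
\T(\theta;\D)=(1-h(\theta))P+h(\theta)Q,\qquad h(\theta)=\min\Big\{1,\max\Big\{0,\frac{\theta+c}{2c}\Big\}\Big\}.
\]
This map is jointly sensitive in $\W$ with $\epsilon=\sigma/(2c)$, so every hypothesis of \citet{jin} holds when $\sigma$ is small. Yet from $\D^{(0)}=P$ the iterates are $c,-c,c,\dots$. If we exchange $P$ and $Q$ in the definition of $\T$, then $(c,P)$ and $(-c,Q)$ are both Fair-PS solutions, so uniqueness also fails.
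\end{example}

\begin{example}[Re-weighting]\label{ex:rw}
Let $\Z=\{1,-1\}$, with one group at each point, and take $\rho=4/3$. Let $\T$ always return the uniform distribution, so that it is jointly sensitive for every $\epsilon>0$. If $\D^{(0)}$ has mass $3/4$ at $1$, then $\theta^{(1)}=1/2$. The two group losses are $1/4$ and $9/4$, so the weights in \eqref{eq:rw} are proportional to $4/3$ and $4$. Hence
\[
\theta^{(2)}=\frac{4/3-4}{4/3+4}=-\frac12 .
\]
By symmetry, the iterates alternate between $1/2$ and $-1/2$ forever.
\end{example}

The proof in \citet{jin} derives a Lipschitz bound on retraining for the sample-level penalty and treats the other mechanisms as analogous. This is the step that fails. In Example~\ref{ex:group}, a small change in $\W$ greatly changes the composition of the groups. In Example~\ref{ex:rw}, the model reacts to its own previous value through the weights, and $\epsilon$ does not control that feedback.

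\subsection{A common form for the two penalties}\label{sec:common}

To a population $\D$ we attach a random distribution $U\in\triangle(\Z)$, which we call its \emph{unit}. For the sample-level penalty, $U$ is the point mass at $Z\sim\D$. For the group-level penalty, $U=\D_S$, where $S=s$ with probability $p_s$. In both cases,
\begin{equation}\label{eq:common}
\Lf(\theta;\D)=\E f(\theta;U),\qquad f(\theta;\mu)=\Ls(\theta;\mu)+\rho\,\Ls(\theta;\mu)^2 .
\end{equation}

\begin{assumption}[The metric controls the units]\label{as:unit}
For all $\D,\D'\in\X$, with units $U,U'$, we have $\inf\E\,\W(U,U')\le d(\D,\D')$, where the infimum is over couplings of $U$ and $U'$.
\end{assumption}

\textbf{For the sample-level penalty with $d=\W$ this holds automatically}, since the left side is the definition of $\W(\D,\D')$. For the group-level penalty it holds in each of the following complete spaces, as one sees by coupling the labels so that $\Pr(S\ne S')=\frac12\|p-p'\|_1$.
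\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Two-group retention dynamics.} The distributions $\D_a\ne\D_b$ are fixed, $p_a$ ranges over a closed interval, and $d=\W$. Here $\W(\D,\D')=|p_a-p_a'|\,\W(\D_a,\D_b)$. This follows from the Kantorovich--Rubinstein formula $\W(\mu,\mu')=\sup_h(\E_\mu h-\E_{\mu'}h)$, where $h$ ranges over real $1$-Lipschitz functions \citep[Remark 6.5]{villani}.
\item \emph{Fixed positive fractions}, as in strategic classification, with $d=\sum_s p_s\W(\D_s,\D'_s)$.
\item \emph{Varying fractions and distributions} on a bounded $\Z$. A population is a tuple $(p_s,\D_s)_s$, and $d=\max_s\W(\D_s,\D'_s)+\frac12\operatorname{diam}(\Z)\|p-p'\|_1$.
\end{enumerate}

\section{Theoretical analysis}\label{sec:theory}

Our first two results apply to either penalty under Assumption~\ref{as:unit}.

\begin{proposition}[Unique Fair-PS solution]\label{prop:exist}
If $\alpha<1$, there is exactly one Fair-PS solution $(\theta^*,\D^*)$.
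\end{proposition}

Since $\alpha<1$ implies $\epsilon<1$, each map $\T(\theta;\cdot)$ is then a contraction. Denote its fixed point by $\D_\theta$.

\begin{theorem}[Convergence under every schedule]\label{thm:main}
Suppose $\alpha<1$, and let $R=d(\D^{(0)},\D^*)$. For every schedule and every $t\ge1$,
\[
\|\theta^{(t)}-\theta^*\|\le\kappa\alpha^{t-1}R,\qquad
d(\D^{(t)},\D^*)\le\alpha^tR,\qquad
d(\D_{\theta^{(t)}},\D^*)\le\alpha^tR .
\]
In particular, all three schemas converge linearly to the same solution. Under the delayed schema, the three errors are at most $\delta$ after $\mathcal O(\log^2(1/\delta))$ deployments.
\end{theorem}

This gives (i)--(iii), and relaxes the condition in (ii) from $\alpha<1-\epsilon$ to $\alpha<1$. It also gives (iii) in the full stated range. The original argument for (iii) has contraction factor $2\epsilon\kappa/(1-\epsilon)$, and so needs the stronger condition $\epsilon(1+2\kappa)<1$.

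\paragraph{Further guarantees for the group-based mechanisms.}
The next two results address the counterexamples and are not used for Theorem~\ref{thm:main}. First, one can keep the original space $(\triangle(\Z),\W)$ for the group-level penalty if the constant reflects the distance between groups.

\begin{proposition}[Separated groups]\label{prop:sep}
Suppose the groups partition $\Z$ into sets $\Z_s$ at pairwise distance at least $\sigma>0$. Then Proposition~\ref{prop:exist} and Theorem~\ref{thm:main} hold for the group-level penalty on $(\triangle(\Z),\W)$, without Assumption~\ref{as:unit}, when $\bt$ is replaced by $\max\{\bt,\ \beta+8\rho\lb\lt/\sigma\}$.
\end{proposition}

Thus the original group-level statement holds unchanged if $\sigma\ge4\lb\lt/(\lb\beta+\lt^2)$. Example~\ref{ex:group} shows that the constant must grow like $1/\sigma$ as $\sigma\to0$.

Second, re-weighting converges if the feedback through the weights is weak. Example~\ref{ex:rw} shows that some such restriction is needed, however small $\epsilon$ is.

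\begin{proposition}[Re-weighting]\label{prop:rw}
In any of the settings (a)--(c), put $A=\rho\lt^2$ and $B=(1+\rho\lb)\beta$. If
\[
A<\gamma\qquad\text{and}\qquad\epsilon\Big(1+\frac{B+3A}{\gamma-A}\Big)<1,
\]
then re-weighting has a unique Fair-PS solution and converges to it linearly under every schedule. The delayed schema comes within $\delta$ in $\mathcal O(\log^2(1/\delta))$ deployments.
\end{proposition}

\section{Conclusions \& limitations}

A Lipschitz bound on retraining and an invariant ball suffice to prove convergence of Fair-RRM under every schedule. For the sample-level penalty, this recovers and strengthens the theorem of \citet{jin}. The two group-based mechanisms require additional hypotheses. Ours are sufficient, but we do not claim that their constants are optimal. We treat retraining on exact distributions, and do not revisit the separate results of \citet{jin} on finite samples and on the reduction of loss disparity.

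\appendix

\section{Related works}\label{app:related}

\textbf{Performative prediction.}
The comparison of minimizers in Lemma~\ref{lem:lip} is the standard argument of \citet[Theorem 3.5]{perdomo}. \citet{cutler} give a version in which samples lie in a general Polish space. The closest work on convergence is \citet{brown}, who prove the threshold $\epsilon(1+\beta/\gamma)<1$ for conventional RRM (their Theorem 4) and analyze delayed RRM separately (their Theorem 8). Our proof of Proposition~\ref{prop:exist} is their contraction with the model coordinate removed. Invariant balls are a familiar device in fixed-point theory; our contribution is to use one in place of the separate analyses of delay. \citet{rank} also treat immediate and delayed retraining separately, in reinforcement learning. \citet{farina} obtain stability guarantees for online algorithms averaged over their iterates, which is a different conclusion from convergence of the iterates. See \citet{survey} for a survey.

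\medskip\noindent
\textbf{Fairness mechanisms.}
The three mechanisms, the Fair-PS concept and the constant $\bt$ are due to \citet{jin}, as is the use of convexity and the product rule to handle the squared loss. \citet{jung} observed oscillating group weights experimentally for a different re-weighting method.

\medskip\noindent
\textbf{Transport between mixtures.}
The left side of Assumption~\ref{as:unit} is the known Wasserstein distance between laws of random measures \citep{peyre}. \citet{chen} and \citet{delon} use the same construction to compare Gaussian mixtures through their components.

\section{Proofs for the theoretical results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

\begin{lemma}[Retraining is Lipschitz]\label{lem:lip}
For either penalty, $\Lf(\cdot;\D)$ has a unique minimizer $G(\D)$ on $\Theta$. Under Assumption~\ref{as:unit}, $\|G(\D)-G(\D')\|\le\kappa\,d(\D,\D')$.
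\end{lemma}

\begin{proof}
The square of a nonnegative convex function is convex. By \eqref{eq:common}, $\Lf(\cdot;\D)$ is therefore $\gamma$-strongly convex, and has a unique minimizer.

Fix $\theta$, and write $L=\Ls(\theta;\mu)$ and $L'=\Ls(\theta;\mu')$. Since $\nabla f(\theta;\mu)=(1+2\rho L)\nabla L$, Assumption~\ref{as:loss} and \eqref{eq:couple} give
\[
\|\nabla f(\theta;\mu)-\nabla f(\theta;\mu')\|
\le(1+2\rho\lb)\|\nabla L-\nabla L'\|+2\rho\lt\,|L-L'|
\le\bt\,\W(\mu,\mu').
\]
Gradients are bounded, so they commute with expectations. Averaging over couplings of $U$ and $U'$ yields
\begin{equation}\label{eq:grad}
\|\nabla\Lf(\theta;\D)-\nabla\Lf(\theta;\D')\|\le\bt\,d(\D,\D').
\end{equation}

Now let $\theta,\theta'$ minimize differentiable functions $F,F'$ on $\Theta$, where $F$ is $\gamma$-strongly convex. Optimality gives $\langle\nabla F(\theta),\theta'-\theta\rangle\ge0\ge\langle\nabla F'(\theta'),\theta'-\theta\rangle$, so
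\[
\gamma\|\theta'-\theta\|^2
\le\langle\nabla F(\theta')-\nabla F(\theta),\theta'-\theta\rangle
\le\langle\nabla F(\theta')-\nabla F'(\theta'),\theta'-\theta\rangle .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:argmin}
\gamma\|\theta'-\theta\|\le\|\nabla F(\theta')-\nabla F'(\theta')\| .
\end{equation}
Take $F=\Lf(\cdot;\D)$ and $F'=\Lf(\cdot;\D')$, and apply \eqref{eq:grad}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
The Fair-PS solutions are the pairs $(G(\D),\D)$ for which $\D$ is a fixed point of $\D\mapsto\T(G(\D);\D)$. By Assumption~\ref{as:sens} and Lemma~\ref{lem:lip}, this map has Lipschitz constant at most $\epsilon\kappa+\epsilon=\alpha<1$. Since $\X$ is complete, Banach's theorem gives exactly one fixed point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\mathcal B(u)$ be the closed ball of radius $u$ around $\D^*$, and suppose $\D^{(t-1)}\in\mathcal B(u)$. Lemma~\ref{lem:lip} gives $\|\theta^{(t)}-\theta^*\|\le\kappa u$. Since $\D^*=\T(\theta^*;\D^*)$,
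\begin{equation}\label{eq:ball}
d\big(\T(\theta^{(t)};\D),\D^*\big)\le\epsilon\kappa u+\epsilon u=\alpha u
\qquad\text{for every }\D\in\mathcal B(u).
\end{equation}
As $\mathcal B(\alpha u)\subset\mathcal B(u)$, all the populations $\T^k(\theta^{(t)};\D^{(t-1)})$ with $k\ge1$ lie in $\mathcal B(\alpha u)$. They include $\D^{(t)}$ and converge to $\D_{\theta^{(t)}}$. Induction on $t$, starting from $u=R$, proves the three bounds.

It remains to count deployments under the delayed schema. If $R=0$ all errors vanish, so let $0<\delta<R$. The errors are at most $\delta$ once $t\ge1+\log((1+\kappa)R/\delta)/\log(1/\alpha)$. Every population visited lies in $\mathcal B(R)$, so $d(\D^{(0)},\D^{(1)})\le2R$, and each round has at most $2+\log(2R/\delta)/\log(1/\epsilon)$ deployments. The product is $\mathcal O(\log^2(1/\delta))$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sep}}

\begin{proof}
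Assumption~\ref{as:unit} was used only to obtain \eqref{eq:grad}, so it suffices to prove \eqref{eq:grad} with the new constant. Fix $\theta$, and discard the groups that have mass zero under both $\D$ and $\D'$. Put $\mu_\tau=(1-\tau)\D+\tau\D'$. The gradient of the penalty on $\mu_\tau$ is $2\rho J(\tau)$, where
\[
J(\tau)=\sum_s\frac{\big(\int_{\Z_s}\ell\,\mathrm d\mu_\tau\big)\big(\int_{\Z_s}\nabla\ell\,\mathrm d\mu_\tau\big)}{\mu_\tau(\Z_s)}
\]
and an empty group contributes zero. Term $s$ has norm at most $\lb\lt\,\mu_\tau(\Z_s)$, so $J$ is continuous on $[0,1]$. For $0<\tau<1$, let $L_s$ and $g_s$ be the conditional means of $\ell$ and $\nabla\ell$ on $\Z_s$ under $\mu_\tau$. The quotient rule gives
\[
J'(\tau)=\E_{\D'}\psi-\E_{\D}\psi,\qquad
\psi(z)=\big(\ell(\theta;z)-L_s\big)g_s+L_s\nabla\ell(\theta;z)\quad(z\in\Z_s).
\]
Within each group, $\psi$ is $(\lt^2+\lb\beta)$-Lipschitz. Also $\|\psi\|\le2\lb\lt$, and points in different groups are at least $\sigma$ apart. Thus $\psi$ is $C$-Lipschitz with $C=\max\{\lt^2+\lb\beta,\ 4\lb\lt/\sigma\}$. By \eqref{eq:couple}, $\|J(1)-J(0)\|\le C\,\W(\D,\D')$. Adding the unpenalized term proves \eqref{eq:grad} with constant $\beta+2\rho C=\max\{\bt,\ \beta+8\rho\lb\lt/\sigma\}$.
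\end{proof}

\subsection{Proof of Proposition~\ref{prop:rw}}

\begin{proof}
Let $F(\theta;\D)$ be the group-level objective with strength $\rho/2$. Its constant in \eqref{eq:grad} is $B+A$, and
\[
\nabla F(\theta;\D)=\sum_s p_s\big(1+\rho\,\Ls(\theta;\D_s)\big)\nabla\Ls(\theta;\D_s).
\]
This is also the gradient at $\theta$ of the re-weighted objective with weights evaluated at $(\theta,\D)$. Both objectives are convex, so the two mechanisms have the same Fair-PS solutions. Our hypotheses imply $\epsilon(1+(B+A)/\gamma)<1$, so Proposition~\ref{prop:exist} gives a unique solution $(\theta^*,\D^*)$.

Put $x_t=\|\theta^{(t)}-\theta^*\|$ and $y_t=d(\D^{(t)},\D^*)$. Each of the settings (a)--(c) satisfies $\sum_sp_s\W(\D_s,\D'_s)\le d(\D,\D')$. Hence, for $t\ge1$,
\begin{align*}
\|\nabla H_t(\theta^*)-\nabla F(\theta^*;\D^{(t)})\|
&\le\rho\lt\sum_sp_s^{(t)}\big|\Ls(\theta^{(t)};\D_s^{(t-1)})-\Ls(\theta^*;\D_s^{(t)})\big|\\
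&\le A\big(x_t+d(\D^{(t)},\D^{(t-1)})\big)\le A(x_t+y_t+y_{t-1}).
\end{align*}
The weights in $H_t$ are nonnegative and sum to at least one, so $H_t$ is $\gamma$-strongly convex. Applying \eqref{eq:argmin} to $H_t$ and $F(\cdot;\D^*)$, and using \eqref{eq:grad}, we obtain
\begin{equation}\label{eq:rec}
\gamma x_{t+1}\le A(x_t+y_t+y_{t-1})+(B+A)y_t .
\end{equation}
Choose $K>(B+3A)/(\gamma-A)$ with $\epsilon(1+K)<1$, and set
\[
M_t=\max\{x_t/K,\ y_t,\ y_{t-1}\},\qquad
\lambda=\max\Big\{\epsilon(1+K),\ \frac{AK+B+3A}{\gamma K}\Big\}<1 .
\]
By \eqref{eq:rec}, $x_{t+1}\le\lambda KM_t\le KM_t$. The ball argument \eqref{eq:ball}, with $K$ in place of $\kappa$ and $u=M_t$, then places $\D_{\theta^{(t+1)}}$ and every population produced in round $t+1$ in $\mathcal B(\lambda M_t)$. In particular $y_{t+1}\le\lambda M_t$. It follows that $M_{t+1}\le M_t$ and $M_{t+2}\le\lambda M_t$, which is linear convergence.

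Finally, put $R'=\max\{x_1/K,\ y_0\}$, which does not depend on the schedule. The same ball argument keeps the first round inside $\mathcal B(R')$. Thus $M_1\le R'$ and $d(\D^{(0)},\D^{(1)})\le2R'$. The delayed schema therefore needs $\mathcal O(\log(1/\delta))$ rounds of $\mathcal O(\log(1/\delta))$ deployments each.
\end{proof}

\end{document}
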